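# Optimal Use of Trusted Labels in Contextual Dueling Bandits from Adversarial Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker can flip the preference labels used to align a generative model, and the learner rarely knows how many were flipped. For linear contextual dueling bandits, Di, He and Gu obtain regret $\tilde O(d\sqrt T+dC)$ when the number of flips $C$ is known. No algorithm has this guarantee when $C$ is unknown. We determine what changes if the learner may also request $m$ labels from a trusted annotator. For linear rewards, $m=\tilde\Theta(T/d)$ is necessary and sufficient to attain $\tilde O(d\sqrt T+dC)$ without knowing $C$, so the fraction of labels that must be trusted shrinks as the model grows. More generally, for any reward class with eluder dimension and metric entropy at most $d$, we give an algorithm that does not know $C$ and has regret
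$$\tilde O\Big(d\sqrt T+\Lambda+\min\big\{\sqrt{dC\Lambda},\sqrt d\,\Lambda\big\}\Big),\qquad \Lambda=T\sqrt{d/m}.$$
The cost of corruption thus grows as $\sqrt C$, and the two sources of labels together can be polynomially better than either alone. We prove matching lower bounds over these classes. They determine the minimax regret for known $C$ and the entire Pareto frontier for unknown $C$, up to logarithmic factors.

## 1 Introduction

Pairwise comparisons are the main form of human feedback in the alignment of language models. They are often collected from crowds, users or automatic judges, any of which may be manipulated. Di et al. (2025) model this by a contextual dueling bandit with a *strong* adversary, who sees the compared pair and its true label and may flip up to $C$ labels in $T$ rounds. For $d$-dimensional linear rewards, their algorithm RCDB has the optimal regret $\tilde O(d\sqrt T+dC)$. (In this section we treat the slope of the link function as a constant.)

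This guarantee requires knowing $C$. Otherwise RCDB must guess a threshold $\bar C$, and it promises nothing once $C>\bar C$. The obstacle is inherent in the model (Bogunovic et al., 2021; He et al., 2022): an adversary with a large enough budget can imitate another reward function perfectly. The guarantee is also restricted to linear rewards.

A natural remedy is to buy a few labels from an expensive but reliable annotator. Learning from $m$ such labels alone gives regret of order $dT/\sqrt m$, which reaches $d\sqrt T$ only when $m$ is of order $T$. We ask how much trusted feedback is really needed, and what it buys. Write $\Lambda=T\sqrt{d/m}$. Our contributions are the following.

- We propose Verified Contextual Dueling Bandits (VCDB), which learns from the untrusted labels and uses trusted labels to check what it has learned. It handles nonlinear rewards and adaptively chosen contexts. With $m=T/d$ and no knowledge of $C$, its regret is $\tilde O(d\sqrt T+dT^{1/4}\sqrt C)$. This is never worse than the optimal bound for known $C$ without trusted labels, and it is better for $C\gg\sqrt T$.
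- For known $C$, we prove that the minimax cost of corruption is $\tilde\Theta(\min\{dC,\sqrt{dC\Lambda},\sqrt d\Lambda\})$. In the middle regime this is smaller, by a factor of up to $d^{1/4}$, than the cost with either source alone. The lower bound needs a new instance that is hard for both sources at once.
- For unknown $C$, we prove that the worst-case regret of every algorithm is matched, at all corruption levels simultaneously, by VCDB with a suitable threshold.
- For linear rewards, we give an efficient variant with regret $\tilde O(d\sqrt T+dC)$ for unknown $C$ from $T/d$ trusted labels. We prove that $\tilde\Omega(T/d)$ are necessary.

**Table 1.** Regret against a strong adversary, up to logarithmic factors.

| Algorithm | Rewards | Knows $C$ | Trusted labels | Regret |
|---|---|---|---|---|
| RCDB (Di et al., 2025) | linear | yes | $0$ | $d\sqrt T+dC$ |
| RCDB with threshold $\bar C$ | linear | no | $0$ | $d\sqrt T+d\bar C$ if $C\le\bar C$, else $T$ |
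| VCDB-L (Theorem 6.1) | linear | no | $T/d$ (necessary) | $d\sqrt T+dC$ |
| VCDB (Theorem 5.3) | general | no | $m$ | $d\sqrt T+\Lambda+\min\{\sqrt{dC\Lambda},\sqrt d\Lambda\}$ |
| Minimax rate (Theorem 5.6) | general | yes | $m$ | $d\sqrt T+\min\{dC,\sqrt{dC\Lambda},\sqrt d\Lambda\}$ |

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|z\|_A^2=z^\top Az$. Logarithms are natural unless a base is shown. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide polylogarithmic factors. When $m=0$ we set $\Lambda=\infty$ and read every term containing it as infinite.

## 2 Related Work

**Bandits with Corruption.** Bogunovic et al. (2021) proved an $\Omega(dC)$ lower bound for linear bandits. He et al. (2022) matched it for known $C$ by uncertainty weighting. That method was extended to nonlinear rewards by Ye et al. (2023) and to one-pass generalized linear bandits by Kim et al. (2026). Di and Gu (2026) treat adversarial reward vectors, also with known $C$. Adaptation to $C$ is possible against a weak adversary, who acts before seeing the action (Wei et al., 2022).

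**Dueling Bandits with Adversarial Feedback.** Agarwal et al. (2021) and Saha and Gaillard (2022) study finitely many arms. Our starting point is the contextual model of Di et al. (2025), which Oh (2026) extends to delays and post-serving contexts. Sekhari et al. (2023) and Zhang et al. (2026) study general reward classes in the stochastic model.

**Learning with Trusted Data.** The closest work is Rangi et al. (2022), who introduced a verification budget for $K$-armed bandits. They prove an $\Omega(T\sqrt{K/m})$ lower bound for unlimited corruption. For fixed $K$ they obtain a corruption cost $\tilde O(\min\{C,T/\sqrt m\})$ against weak adversaries, and they leave strong adversaries open. Our results address the contextual dueling version of that question. Shi (2026) studies verification in cooperative multi-objective bandits, and Ghasemi and Crowley (2026) use audits to decide which evaluators to trust. Charikar et al. (2017) combine trusted and untrusted samples in estimation. The observation that verifying can be cheaper than learning is due to Goldwasser et al. (2021); see also Christ et al. (2025).

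## 3 Preliminaries

In round $t\in[T]$, where $T\ge2$, the agent sees a context $x_t$ and selects $a_t,b_t\in\mathcal A$. We call $z_t=(x_t,a_t,b_t)$ a *duel*. For a reward function $r$, let $g_r(x,a,b)=r(x,a)-r(x,b)$. The true reward $r^*$ belongs to a known class $\mathcal R$ of functions with values in $[-B,B]$, and we write $g^*=g_{r^*}$.

The true label is $l_t\sim\mathrm{Ber}(p_t)$, where $p_t=\sigma(g^*(z_t))$. The adversary sees $z_t$ and $l_t$ and chooses $c_t\in\{0,1\}$. The agent observes $o_t=l_t$ if $c_t=0$, and $o_t=1-l_t$ otherwise. The budget is $\sum_tc_t\le C$.

In addition, the agent may make at most $m$ *trusted queries*. A query names a duel $z$ whose context has already appeared, and returns an independent draw from $\mathrm{Ber}(\sigma(g^*(z)))$. The contexts and the flips may depend on $r^*$ and on the entire past, including the trusted queries and their answers.

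**Assumption 3.1.** The link $\sigma:\mathbb R\to[0,1]$ satisfies $\sigma(u)+\sigma(-u)=1$, and $0<\kappa\le\dot\sigma\le1$ on $[-2B,2B]$.

This implies $4B\kappa\le1$. We write $\sigma^{-1}$ for projection onto $\sigma([-2B,2B])$ followed by inversion. This map is $1/\kappa$-Lipschitz.

Duels $z_1,\dots,z_n$ form a *$\nu$-eluder sequence* for $r^*$ if each $i$ has a witness $r_i\in\mathcal R$ with
$$\sum_{j<i}(g_{r_i}-g^*)(z_j)^2\le\nu^2\quad\text{and}\quad|(g_{r_i}-g^*)(z_i)|>\nu.$$
This is the notion of Russo and Van Roy (2013), centered at $r^*$ as in Foster et al. (2021).

**Assumption 3.2.** There are a known integer $d\in[T]$ and a known $D\ge1$ with the following properties. For every $r^*\in\mathcal R$ and $\nu\ge B/T$, all $\nu$-eluder sequences have length at most $d$. The class $\{\sigma\circ g_r:r\in\mathcal R\}$ has a $1/T$-cover $\mathcal P$ in supremum norm, consisting of at most $e^D$ functions with values in $[0,1]$.

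**Remark 3.3.** For linear rewards, both $d$ and $D$ can be taken equal to the ambient dimension up to logarithms (Russo and Van Roy, 2013), and $m=0$ is the model of Di et al. (2025). A trusted label is a fresh draw, so it does not reveal whether any earlier label was flipped. Our algorithms query only the duel just played, possibly many times. Our lower bounds allow arbitrary queries.

With $a_t^*\in\arg\max_ar^*(x_t,a)$, the regret is
$$\mathrm{Regret}(T)=\sum_{t=1}^T\big(2r^*(x_t,a_t^*)-r^*(x_t,a_t)-r^*(x_t,b_t)\big).$$

## 4 Algorithm

To act with accuracy $\epsilon$, it is enough to know $g^*$ on $d$ well-chosen duels, which we call *anchors*, with total squared error $\epsilon^2$. Measuring these values takes about $d^2/\epsilon^2$ trusted labels. Checking a proposed list of values takes only about $d/\epsilon^2$, provided that each anchor is checked at a random precision. Most checks are then coarse and catch a few large errors, while the rare fine checks catch many small ones.

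VCDB gets the proposed values from a forecaster trained on the untrusted labels. When too many checks fail, it halves the rate at which rounds become anchors. The adversary must then spend about twice as much to cause the same number of failures.

**Parameters.** Given $\delta\in(0,1)$, set
$$\iota=\log(8T^2/\delta),\quad L=\lceil\log_2T\rceil,\quad\epsilon_\ell=B2^{-\ell},\quad\rho=\frac{3\iota^2}{\kappa}\sqrt{\frac dm},\quad E(\tau,C)=\frac{11(D+\iota)}{\kappa^2}+\frac{5\tau C}{\kappa}.$$
Layer $\ell\in[L]$ is *checked* if $\epsilon_\ell\ge9\sqrt\iota\,\rho$, and we then set $\tau_\ell=\max\{\rho,\epsilon_\ell/(9\sqrt{d\iota})\}$. Otherwise it is *unchecked*, and $\tau_\ell=\epsilon_\ell$. Every checked layer satisfies $\epsilon_\ell^2\ge81\iota\tau_\ell^2$.

**Forecaster.** Each layer keeps weights $W(p)$ for $p\in\mathcal P$, initially $1$. Let $\psi$ clip its argument to $[-\kappa\tau_\ell,\kappa\tau_\ell]$. In a round assigned to the layer, choose $u_t\in[0,1]$ with
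$$\sum_{p\in\mathcal P}W(p)\,\psi(p(z_t)-u_t)=0.\tag{1}$$
A solution exists by the intermediate value theorem. The forecast of $g^*(z_t)$ is $y_t=\sigma^{-1}(u_t)$. After observing $o_t$, multiply each $W(p)$ by $1+\frac12\psi(p(z_t)-u_t)(o_t-u_t)$.

**Checks.** A checked layer runs in *phases*. It keeps a rate $q$, a list $S$ of anchors with values, and an alarm count $M$. Initially $q=1$, $S=\emptyset$ and $M=0$.

> **Procedure** Check$_\ell(z,y)$. With probability $1-q$, do nothing. Otherwise $z$ becomes an anchor:
> 1. Draw $U$ uniformly from $\{1/d,2/d,\dots,1\}$ and set $s=\tau_\ell\sqrt U$.
> 2. Request $\lceil\iota/(\kappa s)^2\rceil$ trusted labels for $z$. Let $\bar y$ be $\sigma^{-1}$ of their mean.
> 3. If $|y-\bar y|\le2s$, append $(z,y)$ to $S$. Otherwise append $(z,\bar y)$ and increase $M$ by one.
> 4. If $M>\epsilon_\ell^2/(36\tau_\ell^2)$, end the phase: set $q\leftarrow q/2$, $S\leftarrow\emptyset$ and $M\leftarrow0$.

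**Confidence sets.** For checked and unchecked layers respectively, let
$$V_\ell=\Big\{r\in\mathcal R:\sum_{(z,v)\in S}(g_r(z)-v)^2\le\epsilon_\ell^2\Big\},$$
$$V_\ell=\Big\{r\in\mathcal R:\sum_i\min\{(g_r(z_i)-y_i)^2,\epsilon_\ell^2\}\le E(\epsilon_\ell,\bar C)\Big\}.$$
The second sum runs over the earlier rounds assigned to the layer. The tolerance threshold $\bar C\ge0$ matters only at accuracies too fine to check, and it may be set to zero.

> **Algorithm 1** (VCDB). In round $t$, observe $x_t$ and set $\mathcal A_1=\mathcal A$. For $\ell=1,\dots,L$:
> 1. If $V_\ell=\emptyset$, leave the loop.
> 2. Suppose some $a,b\in\mathcal A_\ell$ and $r,r'\in V_\ell$ have $|(g_r-g_{r'})(x_t,a,b)|>4\epsilon_\ell$. Then assign the round to layer $\ell$, compute $y_t$, play $(a,b)$, update the forecaster, call Check$_\ell(z_t,y_t)$ if the layer is checked, and end the round.
> 3. Otherwise pick any $r\in V_\ell$ and set $\mathcal A_{\ell+1}=\{a\in\mathcal A_\ell:r(x_t,a)\ge\sup_{b\in\mathcal A_\ell}r(x_t,b)-4\epsilon_\ell\}$.
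>
> If no pair was played, play $(a,a)$ for any $a$ in the last set constructed.

If a request would exceed the budget $m$, the agent stops querying and plays arbitrarily. We show that this happens with probability at most $\delta$.

**Remark 4.1.** Several ingredients have known origins. Layered elimination goes back to Auer (2002). The forecaster combines defensive forecasting (Vovk et al., 2005) with the clipped score of Huber (1964). Confidence sets built from online predictions are due to Abbasi-Yadkori et al. (2012), and Kong et al. (2021) use subsampling for eluder classes. The random precision is a form of precision sampling (Andoni et al., 2011). Rangi et al. (2022) already correct untrusted estimates with trusted intervals.

**Computational Complexity.** Algorithm 1 enumerates a cover and is not efficient in general. Section 6 gives an efficient variant for linear rewards.

## 5 Main Results

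### 5.1 Regret Upper Bound

Write $e_t=y_t-g^*(z_t)$. The first lemma says that one flip adds only $O(\tau_\ell/\kappa)$ to the clipped forecast error, whatever the size of the class.

**Lemma 5.1.** For each layer $\ell$, with probability at least $1-e^{-\iota}$, the rounds assigned to it satisfy $\sum_t\min\{e_t^2,\tau_\ell^2\}\le E(\tau_\ell,C)$.

The second lemma says that bad forecasts can slow a checked layer down but cannot invalidate it. It holds for any forecasting rule, and also if Check is called in only some of the rounds assigned to the layer.

**Lemma 5.2.** With probability at least $1-5\delta/8$, the following hold in every checked layer $\ell$.

1. We have $r^*\in V_\ell$ at the start of every round, and each phase has at most $d$ anchors.
2. A phase with rate $q$ contains at most $2(d+\iota)/q$ calls to Check.
3. That phase ends only if its calls satisfy $q\sum_t\min\{e_t^2,\tau_\ell^2\}>\epsilon_\ell^2/144$.
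4. The layer requests at most $6d\iota^3/(\kappa\tau_\ell)^2$ trusted labels.

Define
$$\Psi(C)=\Lambda+\min\{\sqrt{dC\Lambda},\sqrt d\,\Lambda\},\qquad\Psi_{\bar C}(C)=\begin{cases}\min\{d\bar C,\Psi(C)\}&\text{if }C\le\bar C,\\ \Psi(C)&\text{if }C>\bar C.\end{cases}$$

**Theorem 5.3.** Under Assumptions 3.1 and 3.2, for every $\bar C\ge0$ and $C\ge0$, with probability at least $1-\delta$, Algorithm 1 satisfies
$$\mathrm{Regret}(T)=\tilde O\Big(\big(\sqrt{dDT}+\Psi_{\bar C}(C)\big)/\kappa\Big).$$
If each trusted query is also charged the regret of playing its duel, the bound increases by only $\tilde O(d\sqrt m/\kappa)$.

For $m=\lceil T/D\rceil$ we have $\Lambda\le\sqrt{dDT}$. Since $\sqrt{dC\Lambda}\le dC+\Lambda$, a trusted fraction $1/D$ gives regret $\tilde O((\sqrt{dDT}+dC)/\kappa)$ for all $C$ at once. The last statement of the theorem covers problems with a fixed context in which a trusted label requires playing a verified round, as in Rangi et al. (2022).

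### 5.2 Known Number of Adversarial Feedback

Our lower bounds hold for every increasing link with $\sigma(u)+\sigma(-u)=1$ and $\dot\sigma\le1$. They use a single context and rewards in $[0,1/4]$.

**Theorem 5.4.** There is an absolute constant $c$ with the following property. For $c\log(eT)\le d\le T$, $m\le2T$ and $C>0$, there is a class $\mathcal R$ with $\log|\mathcal R|\le d$ and no eluder sequence longer than $d$, on which every algorithm, even one that knows $C$, has worst-case expected regret
$$\Omega\Big(\min\big\{T,\ dC,\ \sqrt{dC\Lambda},\ \sqrt d\,\Lambda\big\}\big/\sqrt{\log(eT)}\Big).$$

Rescaling the rewards and the linear link, as in Di et al. (2025), multiplies this bound by $1/\kappa$. So the dependence on $\kappa$ in Theorem 5.3 is also optimal over links.

### 5.3 Unknown Number of Adversarial Feedback

The additive term $\Lambda$ is the price of not knowing $C$. It is needed already for linear rewards.

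**Theorem 5.5.** For $d\ge2$ there is a class of $d$ linear rewards in $\mathbb R^d$ with the following property. Suppose an algorithm has expected regret at most $R_0$ on this class when no label is flipped. Then for every budget $C\ge800R_0/d$, its worst-case expected regret is $\Omega(\min\{T,\Lambda\})$.

These bounds together characterize all achievable guarantees. Fix $B=1/4$ and a link with constant $\kappa$. For an algorithm that is given the class but not $C$, let $R_{\mathrm{Alg}}(C)$ be its worst-case expected regret over classes satisfying Assumption 3.2 with $D=d$ and over adversaries with budget $C$. Put
$$F_{\bar C}(C)=\min\{T,\ d\sqrt T+\Psi_{\bar C}(C)\}.$$

**Theorem 5.6.** Let $c\log(eT)\le d\le T$ and $0\le m\le T$.

1. VCDB with threshold $\bar C$ has $R_{\mathrm{VCDB}}(C)=\tilde O(F_{\bar C}(C))$ for all $C$.
2. For every algorithm there is a $\bar C$ such that $R_{\mathrm{Alg}}(C)=\tilde\Omega(F_{\bar C}(C))$ for all $C$.
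3. If $C$ is known, the minimax regret is $\tilde\Theta\big(\min\big\{T,\ d\sqrt T+\min\{dC,\sqrt{dC\Lambda},\sqrt d\Lambda\}\big\}\big)$.

## 6 An Efficient Algorithm for Linear Rewards

In this section $r_\theta(x,a)=\langle\theta,\phi(x,a)\rangle$, where $\|\phi\|_2\le1$ and $\theta$ lies in the ball $\Theta\subset\mathbb R^d$ of radius $B$. We identify a duel with the vector $z=\phi(x,a)-\phi(x,b)$. In Section 4, the parameter $d$ is replaced by the eluder bound $\bar d=O(d\log T)$.

### 6.1 Key Ideas of the Algorithm

The confidence sets of checked layers are now convex. The variant VCDB-L drops the unchecked layers and replaces the forecaster by an online Newton step (Hazan et al., 2007; Jun et al., 2017). It uses the uncertainty weights of He et al. (2022) and Di et al. (2025); Kim et al. (2026) use a similar weighted update. Those works tune the weights to $C$. We tune them to the current rate $q$, which the checks adjust automatically.

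At the start of each phase, set $\theta=0$, $A=I/(\kappa B^2)$ and $\alpha=\sqrt{q/\kappa}$. Indexing the rounds of the phase consecutively, let
$$y_t=\theta_t^\top z_t,\qquad w_t=\min\{1,\alpha/\|z_t\|_{A_t^{-1}}\},\qquad A_{t+1}=A_t+\kappa w_tz_tz_t^\top.$$
Let $\theta_{t+1}$ be the projection of $\theta_t-w_t(\sigma(y_t)-o_t)A_{t+1}^{-1}z_t$ onto $\Theta$ in the norm $\|\cdot\|_{A_{t+1}}$. Check is called only when $w_t=1$. For finite $\mathcal A$, each round solves $O(|\mathcal A|^2\log T)$ convex programs in $\mathbb R^d$.

### 6.2 Theoretical Results

**Theorem 6.1.** Under Assumption 3.1, for every $C$, with probability at least $1-\delta$, VCDB-L satisfies
$$\mathrm{Regret}(T)=\tilde O\big((d\sqrt T+dC+T\sqrt{d/m})/\kappa\big).$$

**Remark 6.2.** With $m=\lceil T/d\rceil$, this is the bound of RCDB without knowledge of $C$. Conversely, suppose an algorithm has expected regret at most $\beta(d\sqrt T+dC)$ for all $C$, where $\beta\ge1$. Theorem 5.5 with $C=800\beta\sqrt T$ gives $\min\{T,\Lambda\}=O(\beta^2d\sqrt T)$. Hence $m=\Omega(T/(\beta^4d))$ once $T$ exceeds a constant multiple of $\beta^4d^2$.

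## 7 Conclusion

We have characterized how trusted labels reduce the cost of adversarial preference feedback. A trusted fraction $1/d$ removes the need to know the corruption level. Beyond that, the cost of corruption is the geometric mean of the unprotected cost $dC$ and the verification cost $\Lambda$, until it reaches the cost of learning from trusted labels alone.

**Limitations and Future Works.** The class in Theorem 5.4 is nonlinear. For linear rewards we prove that $T/d$ trusted labels is optimal, but not that the term $\sqrt{dC\Lambda}$ is. Our efficient algorithm attains $dC$ and not the square-root term. We rely on independent repeated labels for the same duel, and we have not refined the factor $1/\kappa$ for the sigmoid link.

## References

- Abbasi-Yadkori, Pál and Szepesvári. Online-to-confidence-set conversions and application to sparse stochastic bandits. AISTATS 2012.
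- Agarwal, Agarwal and Patil. Stochastic dueling bandits with adversarial corruption. ALT 2021.
- Andoni, Krauthgamer and Onak. Streaming algorithms via precision sampling. FOCS 2011.
- Auer. Using confidence bounds for exploitation-exploration trade-offs. JMLR 2002.
- Bogunovic, Losalka, Krause and Scarlett. Stochastic linear bandits robust to adversarial attacks. AISTATS 2021.
- Charikar, Steinhardt and Valiant. Learning from untrusted data. STOC 2017.
- Christ, Reichman and Shafer. Protocols for verifying smooth strategies in bandits and games. 2025.
- Di and Gu. Nearly minimax optimal regret for adversarial linear bandits with strong corruptions. arXiv:2610.38243, 2026.
- Di, He and Gu. Nearly optimal algorithms for contextual dueling bandits from adversarial feedback. ICML 2025; arXiv:2404.10776.
- Foster, Rakhlin, Simchi-Levi and Xu. Instance-dependent complexity of contextual bandits and reinforcement learning. COLT 2021.
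- Ghasemi and Crowley. Learning when to trust in contextual social bandits. arXiv:2603.13356, 2026.
- Goldwasser, Rothblum, Shafer and Yehudayoff. Interactive proofs for verifying machine learning. ITCS 2021.
- Hazan, Agarwal and Kale. Logarithmic regret algorithms for online convex optimization. Machine Learning, 2007.
- He, Zhou, Zhang and Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. NeurIPS 2022.
- Huber. Robust estimation of a location parameter. Ann. Math. Statist., 1964.
- Jun, Bhargava, Nowak and Willett. Scalable generalized linear bandits. NeurIPS 2017.
- Kim, Lee and Yun. A jointly efficient and near-optimal algorithm for heteroskedastic generalized linear bandits with adversarial corruptions. arXiv:2602.10971, 2026.
- Kong, Salakhutdinov, Wang and Yang. Online sub-sampling for reinforcement learning with general function approximation. 2021.
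- Oh. Robust linear dueling bandits with post-serving context under unknown delays and adversarial corruptions. arXiv:2605.01752, 2026.
- Rangi, Tran-Thanh, Xu and Franceschetti. Saving stochastic bandits from poisoning attacks via limited data verification. AAAI 2022; arXiv:2102.07711.
- Russo and Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS 2013.
- Saha and Gaillard. Versatile dueling bandits. ICML 2022.
- Sekhari, Sridharan, Sun and Wu. Contextual bandits and imitation learning with preference-based active queries. NeurIPS 2023.
- Shi. Communication-corruption coupling and verification in cooperative multi-objective bandits. arXiv:2601.11924, 2026.
- Vovk, Takemura and Shafer. Defensive forecasting. AISTATS 2005.
- Wei, Dann and Zimmert. A model selection approach for corruption robust reinforcement learning. ALT 2022.
- Ye, Xiong, Gu and Zhang. Corruption-robust algorithms with uncertainty weighting for nonlinear contextual bandits and Markov decision processes. ICML 2023.
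- Zhang, Li, Di, Zhang and Gu. Saturation-insensitive dueling bandits with general function approximation. arXiv:2609.33011, 2026.

## Appendix A: Proof of Theorems in Section 5

### A.1 Proof of Theorem 5.3

We analyze the algorithm without the cap on trusted queries, on the events of Lemmas 5.1 and 5.2. These hold together with probability at least $1-\delta$. Since $L\le\iota$, at most $6d\iota^4/(\kappa\rho)^2\le m$ trusted labels are requested, so the cap has no effect.

Let $T_\ell$ be the number of rounds assigned to layer $\ell$. Call the layer *valid* if $r^*\in V_\ell$ at the start of every round. All checked layers are valid.

**Lemma A.1.** If all layers with $\epsilon_\ell\ge\epsilon$ are valid, then a round assigned to such a layer has regret at most $32\epsilon_\ell$, and
$$\mathrm{Regret}(T)\le32\epsilon T+16B+32\sum_{\ell:\epsilon_\ell\ge\epsilon}\epsilon_\ell T_\ell.$$

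**Lemma A.2.** A valid unchecked layer has $T_\ell\le d\,(1+2E(\epsilon_\ell,\bar C)/\epsilon_\ell^2)$.

In a checked layer, every completed phase has $1/q<144E(\tau_\ell,C)/\epsilon_\ell^2$, by Lemma 5.1 and Lemma 5.2(3). Summing Lemma 5.2(2) over the geometrically decreasing rates gives
$$T_\ell\le4(d+\iota)\max\{1,\,288E(\tau_\ell,C)/\epsilon_\ell^2\}.\tag{2}$$
We apply Lemma A.1 with three choices of $\epsilon$. Terms of order $dB$ are absorbed, because $dB\le\sqrt{dT}/\kappa$.

First take $\epsilon=9\sqrt{d\iota}\,\rho$. A layer with $\epsilon_\ell\ge\epsilon$ is checked and has alarm threshold $81d\iota/36>d$. Its first phase never ends, so $q=1$ and $T_\ell\le d$. The regret is therefore $\tilde O(\sqrt d\Lambda/\kappa+dB)$.

Next take $\epsilon=9\sqrt\iota\,\rho+\sqrt{dE(\rho,C)/T}$. Every layer with $\epsilon_\ell\ge\epsilon$ is checked, and has either $T_\ell\le d$ as above or $\tau_\ell=\rho$. By (2), the regret is
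$$\tilde O\big(\epsilon T+dB+dE(\rho,C)/\epsilon\big)=\tilde O\big((\Lambda+\sqrt{dDT}+\sqrt{dC\Lambda})/\kappa\big).$$

Finally, suppose $C\le\bar C$. Lemma 5.1 then shows that the unchecked layers are valid too. Since $\tau_\ell\le\epsilon_\ell$, (2) and Lemma A.2 give, for every layer,
$$\epsilon_\ell T_\ell=\tilde O\big(d\epsilon_\ell+dD/(\kappa^2\epsilon_\ell)+d\bar C/\kappa\big).$$
The choice $\epsilon=\sqrt{dD/T}/\kappa$ yields regret $\tilde O((\sqrt{dDT}+d\bar C)/\kappa)$. The smallest applicable bound is the one claimed.

A trusted query in layer $\ell$ concerns a duel with regret at most $32\epsilon_\ell\le288\sqrt{d\iota}\,\tau_\ell$. By Lemma 5.2(4) and $\tau_\ell\ge\rho$, these charges total $\tilde O(d^{3/2}/(\kappa^2\rho))=\tilde O(d\sqrt m/\kappa)$. ∎

### A.2 Proof of Theorem 5.4

We hide the best action among exponentially many, and give each candidate a sparse, faint fingerprint on the other actions. The fingerprints keep eluder sequences short. Their sparsity makes them cheap to erase from the untrusted labels, and trusted labels reveal them only slowly.

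**Construction.** Let $\lambda=\log(eT)$ and $n=\lfloor d/6\rfloor$. Fix $k\in[\lambda,n/26000]$; this interval is nonempty for large $c$. Set
$$N=\lceil e^{80k}\rceil,\quad\pi=\frac{3240k}n\le\frac18,\quad K=\lceil\sqrt k\rceil,\quad\eta=\min\Big\{\frac1{4(K+2)},\frac C{800\pi T},\sqrt{\frac k{224m\pi\lambda}}\Big\}.$$
Let $H$ be an $N\times N$ matrix with independent $\mathrm{Ber}(\pi)$ entries and rows $H_v$. The action set is $[N]$, and $\mathcal R=\{r_v:v\in[N]\}$ with
$$r_v(a)=\eta\big(H_{va}+(K+1)\mathbf 1\{a=v\}\big)\in[0,1/4].$$
Under $r_v$, every action other than $v$ has gap at least $K\eta$. Also $\log N\le81k\le d$. We show that some realization of $H$, which the agent is told, has the required properties.

**Step 1: eluder sequences are short.** Suppose some $r_{v^*}$ has a $\nu$-eluder sequence of length $6n$. View its duels as edges on $[N]$. Its witnesses differ from $r_{v^*}$. They are also distinct, because a witness violates the constraint on the sum at all later positions.

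We claim that the first $5n$ edges contain a forest with $n$ edges. Add them one at a time. Suppose an edge $(a,b)$ joins two vertices that are already connected. By Kirchhoff's theorem, it multiplies the number of maximal spanning forests by $1+R$, where
$$R=\sup_f\frac{(f(a)-f(b))^2}{\sum_{\text{earlier edges }(a',b')}(f(a')-f(b'))^2}$$
is the effective resistance. The witness of the edge shows that $R>1$. Other edges leave the number unchanged. If maximal forests had fewer than $n$ edges, we would get $2^{4n}\le\binom{5n}n\le(5e)^n$, which is false.

Now let $r_v$ be one of the last $n$ witnesses, and put $f_v=(r_v-r_{v^*})/\eta$. This function is integer valued and bounded by $K+2$ in absolute value, so $(\nu/\eta)^2<4(K+2)^2\le\pi n/2$. Hence $f_v$ differs across at most $\pi n/2$ edges of the forest.

Fix $v^*$, a forest with $n$ edges, and $n$ distinct indices $v\ne v^*$. Condition on $H_{v^*}$. Reveal each row $H_v$ from the roots of the forest downward. Across each edge, $f_v$ differs with conditional probability at least $\pi$. By the Chernoff bound, it differs across at most $\pi n/2$ edges with probability at most $e^{-\pi n/8}\le N^{-5}$. The rows are independent, and there are at most $N^{1+3n}$ choices. So with probability at least $1-N^{-n}$, no eluder sequence has length $6n\le d$.

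**Step 2: an auxiliary game.** Let $\gamma=\sigma(\eta)-1/2\le\eta\le1/12$. If the rewards are $\eta h$ with $h\in\{0,1\}^N$, then by symmetry of $\sigma$ the duel $(a,b)$ has mean $\frac12+\gamma(h_a-h_b)$. Define a game $G(h)$ as follows.

- For a trusted query $(a,b)$, choose one of the two positions uniformly, and let $j$ be the action there. *Probe* $j$ by drawing $\xi\sim\mathrm{Ber}(\frac12+2\gamma h_j)$. Return $\xi$ for the first position and $1-\xi$ for the second. The answer has mean $\frac12+\gamma(h_a-h_b)$.
- Let $\pi_j$ be the posterior probability of $h_j=1$ given the probes of $j$, under the prior $\mathrm{Ber}(\pi)$. When $\pi_j$ first reaches at least $2\pi$, *expose* $j$: record $h_j$ and freeze $\pi_j$.
- Let $\tilde h_j=h_j$ if $j$ is exposed, and $\tilde h_j=0$ otherwise. In an ordinary round return $o_t\sim\mathrm{Ber}(\frac12+\gamma(\tilde h_{a_t}-\tilde h_{b_t}))$.

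The transcript $\omega$ records all duels, labels, probes and exposures. With $\tilde h$ evaluated at round $t$, define
$$\mathrm{cost}(\omega,h)=\gamma\sum_{t=1}^T\big(h_{a_t}-\tilde h_{a_t}+h_{b_t}-\tilde h_{b_t}\big).$$

Let $h$ have independent $\mathrm{Ber}(\pi)$ entries, and run any algorithm in $G(h)$. The posterior of $h$ given the transcript so far is a product measure, in which every unexposed coordinate has mean below $2\pi$. Thus $\mathbb E\,\mathrm{cost}\le4\pi\gamma T\le C/200$.

A probe of an unexposed $j$ changes $\pi_j$ to $\pi_j(1\pm4\gamma)/(1\pm4\gamma\pi_j)$. The change is at most $4\gamma\pi_j\le8\gamma\pi$, so $\pi_j\le3\pi$ at exposure. Each $\pi_j$ is a martingale. The number $X$ of exposures therefore satisfies
$$\pi^2\,\mathbb EX\le\mathbb E\sum_j(\pi_j-\pi)^2\le64m\gamma^2\pi^2.$$

We bound the mutual information by the chain rule. A probe of an unexposed action contributes at most $2\pi\,\mathrm{KL}(\mathrm{Ber}(\frac12+2\gamma)\|\mathrm{Ber}(\frac12))\le32\pi\gamma^2$. An exposure contributes at most the binary entropy of $3\pi$, which is at most $3\pi\log(1/\pi)\le3\pi\lambda$. Nothing else contributes. Hence
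$$I(h;\omega)\le32m\pi\gamma^2+192m\pi\gamma^2\lambda\le k.$$

Let $Q$ be the marginal law of $\omega$, and let $Z(\omega,h)=\mathbb P(\omega\mid h)/Q(\omega)$. The algorithm's choice probabilities cancel in this ratio, so $Z$ does not depend on the algorithm. Since $x\log(1/x)\le1$, we have $\mathbb E(\log Z)_+\le I(h;\omega)+1\le2k$. Two applications of Markov's inequality show that
$$\mathcal G=\{Z\le N^{1/4},\ \mathrm{cost}\le C/20\}$$
has probability at least $0.8$.

**Step 3: passing to the rows of $H$.** Let $Y(\omega,h)=Z(\omega,h)\mathbf 1_{\mathcal G}\in[0,N^{1/4}]$, with $Y=0$ on transcripts that violate the rules of the game. There are at most $(10N^2+1)^{3T}\le N^{9T}$ transcripts. By Hoeffding's inequality, with probability at least $1-N^{9T}e^{-\sqrt N/50}$,
$$\frac1N\sum_vY(\omega,H_v)\ge\mathbb E_hY(\omega,h)-0.1\quad\text{for all }\omega.$$
Because $N\ge(eT)^{80}$, some $H$ satisfies both this and Step 1. Fix such an $H$.

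Draw $v$ uniformly and run any algorithm in $G(H_v)$. A transcript mentions at most $6T$ actions. So the probability that $\mathcal G$ holds and $v$ is never mentioned is
$$\sum_\omega Q(\omega)\,\frac1N\sum_{v\notin\omega}Y(\omega,H_v)\ge0.8-0.1-6TN^{-3/4}\ge0.6.$$

**Step 4: the adversary.** In the real problem with $r^*=r_v$, the adversary simulates $G(H_v)$. After each trusted answer, it draws the probed position from its conditional law and updates the exposures. In each ordinary round, it flips $l_t$ with the least probability that gives $o_t$ the law prescribed by $G(H_v)$. Given the past and the duel, that probability is at most the corresponding term of the cost. The simulation stops if $v$ is mentioned or if a flip would exceed the budget. Until then, the two games have the same law.

The expected number of flips made while the accumulated cost is at most $C/20$ is at most $C/20$. So it exceeds $C$ with probability at most $0.05$. With probability at least $0.55$, therefore, $v$ is never played and the regret is at least $2K\eta T$. The expected regret is at least
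$$K\eta T=\Omega\big(\min\{T,\ dC/\sqrt k,\ \Lambda\sqrt{k/\lambda}\}\big).$$
Taking $k$ to be the point of $[\lambda,n/26000]$ nearest to $dC/\Lambda$ proves the theorem. ∎

### A.3 Proof of Theorem 5.5

The argument combines the imitation attack of Bogunovic et al. (2021) with the $K$-armed verification bound of Rangi et al. (2022). Let the actions have features $\mathbf e_1,\dots,\mathbf e_d$, and set $\Delta=\min\{1/8,\sqrt{d/m}/100\}$. The parameters are $\theta^1=\Delta\mathbf e_1$ and $\theta^i=\Delta\mathbf e_1+2\Delta\mathbf e_i$ for $i\ge2$.

Let $R\le R_0$ be the expected regret under $\theta^1$ without flips. If $R\ge\Delta T/40$ we are done, so assume otherwise. Let $n_i$ and $m_i$ count the rounds and the trusted queries that involve action $i$. Under $\theta^1$ we have $\sum_{i\ge2}\mathbb En_i\le R/\Delta$ and $\sum_i\mathbb Em_i\le2m$. Hence some $i\ge2$ has
$$\mathbb En_i\le4R/(\Delta d),\qquad\mathbb Em_i\le8m/d.$$
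Put $n_0=40R/(\Delta d)\le T/2$. Then $n_i\le n_0$ with probability at least $0.9$.

Under $\theta^i$, consider first an unlimited adversary who gives every $o_t$ its law under $\theta^1$. It flips only in rounds involving $i$, each time with probability at most $2\Delta$. The agent's observations in the two instances then differ only through trusted queries involving $i$. All label means lie in $[1/4,3/4]$, so the KL divergence is at most $\frac{16}3(2\Delta)^2\cdot8m/d<0.02$. By Pinsker's inequality, $n_i\le n_0$ with probability at least $0.8$ under $\theta^i$.

The expected number of flips in the first $\lfloor n_0\rfloor$ rounds involving $i$ is at most $80R/d\le C/10$. So if the adversary stops at its budget, we still have $n_i\le T/2$ with probability at least $0.7$. On that event the regret is at least $\Delta T$. ∎

### A.4 Proof of Theorem 5.6

Part 1 is Theorem 5.3 with $\delta=1/T$.

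For part 2, let $R_0=R_{\mathrm{Alg}}(0)$. Replacing every $o_t$ by a trusted label turns Alg into an algorithm with at most $2T$ trusted queries and expected regret at most $R_0$ against every adversary. Theorem 5.4 with $m=2T$ and $C=T$ gives
$$R_0=\tilde\Omega(\min\{T,d\sqrt T\}).\tag{3}$$
Set $\bar C=800R_0/d$. For $C\le\bar C$, (3) gives $F_{\bar C}(C)=\tilde O(R_0)$, and $R_0\le R_{\mathrm{Alg}}(C)$. For $C>\bar C$, combine (3), Theorem 5.4 and Theorem 5.5 with
$$\Psi(C)\le2\Lambda+\min\{dC,\sqrt{dC\Lambda},\sqrt d\Lambda\}.$$
The class of Theorem 5.5 is admissible because it has $d$ elements and the witnesses of an eluder sequence are distinct.

For part 3, the lower bound is (3) together with Theorem 5.4. The upper bound is part 1 with $\bar C=C$, since $\Psi_C(C)\le2\min\{dC,\sqrt{dC\Lambda},\sqrt d\Lambda\}$. ∎

## Appendix B: Proof of Lemmas 5.1, 5.2, A.1 and A.2

### B.1 Proof of Lemma 5.1

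Write $\tau=\tau_\ell$, and note that $\kappa\tau\le1$. All sums run over the rounds of the layer. Choose $p^\circ\in\mathcal P$ within $1/T$ of $\sigma\circ g^*$, and let $\psi_t=\psi(p^\circ(z_t)-u_t)$.

The weights are positive, and by (1) their sum never changes. Hence $\log W(p^\circ)\le D$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$\tfrac12\sum\psi_t(o_t-u_t)-\tfrac14\sum\psi_t^2\le D.$$
Decomposing $o_t-u_t=(p^\circ(z_t)-u_t)+(p_t-p^\circ(z_t))+(l_t-p_t)+(o_t-l_t)$ gives
$$\psi_t(o_t-u_t)\ge\psi_t^2-1/T+\psi_t(l_t-p_t)-\kappa\tau c_t.$$
By Lemma D.2, $-\frac12\sum\psi_t(l_t-p_t)\le\frac1{32}\sum\psi_t^2+\iota$ with probability at least $1-e^{-\iota}$. On this event,
$$\tfrac7{32}\sum\psi_t^2\le D+\iota+\tfrac12+\tfrac12\kappa\tau C.$$
Finally, $\kappa\min\{|e_t|,\tau\}\le\min\{|u_t-p_t|,\kappa\tau\}\le|\psi_t|+1/T$. As $D+\iota\ge4$,
$$\kappa^2\sum\min\{e_t^2,\tau^2\}\le2\sum\psi_t^2+1\le11(D+\iota)+5\kappa\tau C.\qquad∎$$

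### B.2 Proof of Lemma 5.2

We again ignore the cap on queries, which part 4 shows to have no effect. Write $\epsilon=\epsilon_\ell$ and $\tau=\tau_\ell$.

By Hoeffding's inequality, all anchors of all layers satisfy $|\bar y_t-g^*(z_t)|\le s_t$, except with probability $2Te^{-2\iota}$. On this event, an alarm occurs if $|e_t|>3s_t$, and only if $|e_t|>s_t$. With or without an alarm, the stored value $v_t$ satisfies
$$|v_t-g^*(z_t)|\le\min\{|e_t|,3\tau\}.\tag{4}$$

The anchor coin and $U_t$ are drawn after $e_t$ is fixed. For $u\ge0$ we have $\min\{u,1\}-1/d\le\mathbb P(U<u)\le\min\{u,1\}$. Also $\mathbb E[1/U]\le1+\log d\le\iota$. Consider any moment in a phase with rate $q$, after $n$ calls and $n'$ anchors. Lemma D.1, applied twice to the calls and twice to the anchors, gives
$$qn\le2n'+2\iota,\tag{5}$$
$$M\le\#\{\text{anchors}:s_t<|e_t|\}\le2q\sum_{\text{calls}}\min\{e_t^2/\tau^2,1\}+\iota,\tag{6}$$
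$$\sum_{\text{anchors}}\min\Big\{\frac{e_t^2}{9\tau^2},1\Big\}-\frac{n'}d\le2\,\#\{\text{anchors}:3s_t<|e_t|\}+2\iota\le2M+2\iota,\tag{7}$$
$$\sum_{\text{anchors}}\frac1{dU_t}\le\frac{2\iota n'}d+\iota.\tag{8}$$
A union bound over at most $L$ layers and $T$ phases per layer makes the total failure probability at most $5T^2e^{-\iota}=5\delta/8$.

*Part 1.* We use induction within a phase. Initially $V_\ell=\mathcal R$. Suppose $r^*\in V_\ell$ held when each of the first $n'$ anchors was selected. At each selection, some $r\in V_\ell$ had $|(g_r-g^*)(z_t)|>2\epsilon$. By the triangle inequality, the same $r$ had $\sum_{S}(g_r-g^*)^2\le(2\epsilon)^2$. So these anchors form a $2\epsilon$-eluder sequence. Since $2\epsilon\ge B/T$, we get $n'\le d$.

If the phase continues after anchor $n'$, then $M\le\epsilon^2/(36\tau^2)$. By (4), (7) and $\epsilon^2\ge81\iota\tau^2$,
$$\sum_{(z,v)\in S}(v-g^*(z))^2\le9\tau^2(2M+2\iota+1)\le\epsilon^2/2+27\iota\tau^2\le\epsilon^2.$$
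Thus $r^*$ remains in $V_\ell$.

*Part 2.* This follows from (5) and $n'\le d$.

*Part 3.* When the phase ends, (6) gives $2q\sum\min\{e_t^2,\tau^2\}>\epsilon^2/36-\iota\tau^2>\epsilon^2/72$.

*Part 4.* By part 3, a completed phase has $qT\tau^2>\epsilon^2/144\ge\tau^2$, so $q>1/T$. Hence there are at most $L+1\le\iota$ phases. An anchor requests at most $2\iota/(\kappa^2\tau^2U_t)$ labels. By (8), a phase requests at most $6d\iota^2/(\kappa\tau)^2$. ∎

### B.3 Proof of Lemma A.1

Suppose the loop passes a valid layer $\ell$ with $a_t^*\in\mathcal A_\ell$. The chosen $r$ then has $|g_r-g^*|\le4\epsilon_\ell$ on all pairs from $\mathcal A_\ell$. Hence $a_t^*\in\mathcal A_{\ell+1}$, and every action in $\mathcal A_{\ell+1}$ has gap at most $8\epsilon_\ell$. The same conclusion holds for $\ell=0$ with $\epsilon_0=B$.

Let $j$ be the number of layers with $\epsilon_\ell\ge\epsilon$. By induction, a round assigned to $\ell\le j$ has regret at most $16\epsilon_{\ell-1}=32\epsilon_\ell$. Every other round plays inside $\mathcal A_{j+1}$ and has regret at most $16\epsilon_j$. This is at most $32\epsilon$ if $j<L$, and at most $16B/T$ if $j=L$. ∎

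### B.4 Proof of Lemma A.2

We adapt the counting argument of Russo and Van Roy (2013) to the clipped loss. Write $\epsilon=\epsilon_\ell$. Each round $t$ of the layer has some $r\in V_\ell$ with $|(g_r-g^*)(z_t)|>2\epsilon$. Starting from empty buckets, place $t$ in the first bucket whose current members satisfy $\sum_i(g_r-g^*)(z_i)^2\le4\epsilon^2$. Every bucket is a $2\epsilon$-eluder sequence, so it has at most $d$ members.

For each bucket that $t$ skips, the triangle inequality gives a $g\in\{g_r,g^*\}$ with $\sum_i(g(z_i)-y_i)^2>\epsilon^2$ on that bucket. Therefore $\sum_i\min\{(g(z_i)-y_i)^2,\epsilon^2\}\ge\epsilon^2$ there. Since $r,r^*\in V_\ell$, at most $2E(\epsilon,\bar C)/\epsilon^2$ buckets are skipped. ∎

## Appendix C: Proof of Theorem 6.1

We may assume $\bar d\le T$, since the regret is always at most $T/\kappa$. Fix a phase with rate $q$, and let $\Phi_t=\|\theta_t-\theta^*\|_{A_t}^2$, so that $\Phi_1\le1/\kappa$. Projection does not increase the distance to $\theta^*$, and hence
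$$\Phi_{t+1}\le\Phi_t+\kappa w_te_t^2-2w_te_t(\sigma(y_t)-o_t)+w_t\|z_t\|_{A_{t+1}^{-1}}^2.$$
We use four estimates.

- Assumption 3.1 gives $e_t(\sigma(y_t)-p_t)\ge\kappa e_t^2$.
- The choice of weight gives $w_t|e_t(o_t-l_t)|\le c_t\alpha\sqrt{\Phi_t}$.
- By Lemma D.2, with probability at least $1-e^{-\iota}$, all partial sums satisfy $\sum2w_te_t(l_t-p_t)\le\frac\kappa2\sum w_te_t^2+\iota/\kappa$.
- During the phase, $\log\det A_t$ increases by at most $d\log(1+4\kappa^2B^2T)\le d\iota$. Thus $\sum\kappa w_t\|z_t\|^2_{A_{t+1}^{-1}}\le d\iota$.

Let $\Phi_*=\max_t\Phi_t$. Summing gives, for every $n$,
$$\Phi_{n+1}+\frac\kappa2\sum_{t\le n}w_te_t^2\le\frac{3d\iota}\kappa+2\alpha C\sqrt{\Phi_*}\le\frac{3d\iota}\kappa+\frac{\Phi_*}2+2\alpha^2C^2.$$
Hence $\Phi_*\le6d\iota/\kappa+4\alpha^2C^2$, and
$$\sum_{t:w_t=1}e_t^2\le(12d\iota+8qC^2)/\kappa^2.$$
With probability at least $1-\delta$, this holds in all phases together with Lemma 5.2. By part 3 of that lemma, a completed phase of layer $\ell$ has
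$$1/q=O\big(d\iota/(\kappa\epsilon_\ell)^2+C/(\kappa\epsilon_\ell)\big).$$

A round with $w_t<1$ has $\kappa w_t\|z_t\|^2_{A_t^{-1}}>\kappa\alpha^2=q$, so it increases $\log\det A_t$ by at least $q/2$. A phase has at most $2d\iota/q$ such rounds. By Lemma 5.2(2), it has at most $2(\bar d+\iota)/q$ other rounds. Summing over phases,
$$\epsilon_\ell T_\ell=\tilde O\big(d\epsilon_\ell+d^2/(\kappa^2\epsilon_\ell)+dC/\kappa\big).$$
Now apply Lemma A.1 with $\epsilon=9\sqrt\iota\,\rho+d/(\kappa\sqrt T)$, which involves only checked layers. This gives the claimed regret. The trusted budget is respected as in Appendix A.1. ∎

## Appendix D: Auxiliary Lemmas

**Lemma D.1.** Let $X_t\in[0,1]$ be adapted, with conditional means $\mu_t$. Each of the inequalities
$$\sum_{t\le n}X_t\le2\sum_{t\le n}\mu_t+\iota,\qquad\sum_{t\le n}\mu_t\le2\sum_{t\le n}X_t+2\iota$$
holds for all $n$ with probability at least $1-e^{-\iota}$.

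*Proof.* Apply Ville's inequality to the supermartingales $\exp\sum(X_t-(e-1)\mu_t)$ and $\exp\sum((1-1/e)\mu_t-X_t)$. ∎

**Lemma D.2.** If $\lambda_t$ is determined before $l_t$ is drawn, then with probability at least $1-e^{-\iota}$, for all $n$,
$$\sum_{t\le n}\lambda_t(l_t-p_t)\le\frac18\sum_{t\le n}\lambda_t^2+\iota.$$

*Proof.* By Hoeffding's lemma, $\exp\sum(\lambda_t(l_t-p_t)-\lambda_t^2/8)$ is a supermartingale. Apply Ville's inequality. ∎
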